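\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\fl}{\operatorname{flat}}
\newcommand{\low}{\operatorname{low}}

\title{Ladders Characterize Deterministic Sliding Window Algorithms\\ but Not Randomized Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth histograms, and their extension to clustering by Braverman, Lang, Levin and Monemizadeh, give sufficient conditions for moving an insertion-only streaming algorithm to sliding windows. We look for a condition that is also necessary. We allow idle time steps, count only the memory kept between arrivals, and do not bound running time.

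The \emph{ladder number} of a problem counts the places in one stream at which moving the window boundary can change the answer after some continuation. An arbitrary function has a deterministic polylogarithmic-space approximation scheme on sliding windows if and only if it has one on insertion-only streams and has polylogarithmic ladder numbers. For costs that are sums over the input, such as those of $k$-median and $k$-means, the ladder number alone determines the randomized space needed to evaluate a solution to constant accuracy, up to logarithmic factors and a constant factor in the window size $W$.

Our main technical result is that the criterion fails for randomized algorithms in general, by an exponential margin. We construct a monotone set function with values in $[1,W]$ whose insertion-only space and ladder number are both $\epsilon^{-2}\polylog W$ at every accuracy $\epsilon$, but which requires $W^{\Omega(1)}$ space on sliding windows for every approximation ratio below $W$. Every stream has a small histogram for this function, and no small-space algorithm can maintain that histogram or any substitute for it.
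\end{abstract}

\section{Introduction}

A streaming algorithm reads its input once and keeps a much smaller summary. When only recent data matter, one uses the sliding window model~\cite{DGIM}, in which answers refer to the last $W$ time steps. Items leave the window without being shown again. The usual remedy is to run copies of an insertion-only algorithm from a few starting times, called \emph{checkpoints}, and to answer from a copy that started near the window boundary.

Braverman and Ostrovsky~\cite{BO} showed that few checkpoints suffice for \emph{smooth} functions. Clustering costs are not smooth. Braverman, Lang, Levin and Monemizadeh~\cite{BLLM} found a replacement for smoothness, based on cluster costs and cardinalities, and used it to answer a question of Babcock et al.~\cite{BDMO} about $k$-median. They also converted several insertion-only coreset constructions to sliding windows, as a step toward relating the streaming models to one another. Further sufficient conditions have appeared since. Behind all of this work is one question:
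\begin{quote}\itshape
Exactly which problems that are easy on insertion-only streams remain easy on sliding windows?
\end{quote}
We answer it for deterministic algorithms, for exact computation of order-invariant functions, and for evaluating additive costs. We then prove that the same answer is false for general randomized approximation.

\subsection{Our Contribution}

Cut a stream into blocks. Call a block a \emph{rung} if, after some continuation of the stream, the answer changes by more than a factor $\beta$ when that block expires. Different rungs may use different continuations. The ladder number $L_\beta(n)$ is the largest number of rungs in a stream of length $n$. All our bounds concern the memory kept between arrivals, and our general algorithms need not run in polynomial time. Our lower bounds use idle time steps, or equivalently an item that does not affect the answer.

\paragraph{General functions.}
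Every randomized $\beta$-approximation on sliding windows needs $\Omega(L_\beta(W/2))$ bits. Conversely, a deterministic insertion-only algorithm can be moved to sliding windows at a cost of roughly one copy per rung. This gives the characterization in the abstract (Corollary~\ref{cor:law}), with no assumption of monotonicity or symmetry. For exact computation of an order-invariant function, storing $O(L_1(2W)+1)$ items suffices (Theorem~\ref{thm:exact}). These proofs are short.

\paragraph{Clustering costs and coresets.}
Suppose that every candidate solution assigns a nonnegative cost to each item, and that costs add. Put $L=L_2(2W)$. A sample of $\tilde O(L/\epsilon^2)$ items evaluates any fixed solution on the window, with no dependence on the number or the VC-dimension of the solutions. The sample also supplies checkpoints. Thus any \emph{randomized} insertion-only algorithm for finding a cheap solution moves to sliding windows with $\tilde O(L/\epsilon^2)$ copies and a loss of $1+\epsilon$ in its ratio (Theorems~\ref{thm:sample} and~\ref{thm:opt}). Any insertion-only coreset construction moves with $O(L/\epsilon)$ copies. Among summaries that preserve all solutions, deterministic coresets are optimal up to logarithmic factors in space and accuracy (Theorem~\ref{thm:coreset}).

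\paragraph{Randomized algorithms.}
It is natural to expect that short ladders and a small insertion-only algorithm always suffice. Theorem~\ref{thm:sep} refutes this, even for a monotone function that ignores order and repetitions. The proof has to go beyond the usual reductions from two-player communication, since the one-way $t$-player complexity of our problem is only $t\cdot\polylog W$.

The hard stream has $m$ blocks, and the arrival time of only one block $h$ matters. The number $h$ is the constant term of a polynomial whose values are secret-shared among the blocks. Any two blocks determine the polynomial, and this redundancy keeps ladders short. A locally checkable proof of the value of $h$ arrives last. We show that a small-space algorithm can effectively read only a few values of the polynomial, so it cannot learn $h$ in time. This does not finish the argument, because the algorithm might carry the arrival time of block $h$ in a form that only the later proof can decode. We exclude this by writing conditional entropy as an integral of acceptance probabilities of DNF formulas, which bounded independence fools.

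We do not obtain a characterization for general randomized approximation. Our result shows that insertion-only space and ladder numbers cannot provide one.

\subsection{Related Work}

Besides~\cite{DGIM,BO,BLLM}, sufficient conditions for sliding window algorithms include almost-smoothness~\cite{KR}, online coresets~\cite{BDM}, difference estimators~\cite{WZ} and bucketing-based sketches~\cite{EMMZ}. Such conditions continue to be verified problem by problem, as in recent work on metric Max-Cut~\cite{JPW}. Near-optimal sliding window coresets for $k$-clustering are due to Woodruff, Zhong and Zhou~\cite{WZZ}. We do not improve their bounds.

The characterizations we know of concern narrower settings. Braverman, Ostrovsky and Roytman~\cite{BOR} prove zero-one laws for sums of a function of the item frequencies. Ganardi et al.~\cite{GHKLM} describe the deterministic space for exact language membership through the Myhill--Nerode classes of the suffixes of the window. Theirs is the closest precedent for Section~\ref{sec:general}.

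The word ``ladder'' comes from the order property in model theory~\cite{Hodges}. Related parameters are the flip number~\cite{BJWY} and the chain length used in sparsification~\cite{BG}. Section~\ref{sec:additive} combines merge-and-reduce~\cite{BS} with online sensitivities~\cite{CMP,BDM}. It also uses Beck's pigeonhole argument~\cite{Beck}, in the spirit of the link between discrepancy and space in~\cite{WY}. Section~\ref{sec:random} uses Shamir's secret sharing~\cite{Shamir}, proofs of proximity~\cite{BGHSV,Dinur}, the density-restoring partition of G\"o\"os, Pitassi and Watson~\cite{GPW}, and Bazzi's theorem~\cite{Bazzi}. Its block-by-block hybrid argument follows an idea of Nisan and Zuckerman~\cite{NZ}.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:general} treats general functions, Section~\ref{sec:additive} treats additive costs, and Section~\ref{sec:random} proves the separation. Deferred proofs are in the Appendix.

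\section{Preliminaries}\label{sec:prelim}

\subsection{Streaming Problems}

A stream is a sequence of time steps, each of which is idle or carries an item of a finite alphabet $\Sigma$. We write $AB$ for concatenation, $N$ for the current time, and $[t,N]$ for the part of the stream from time $t$ onward. Logarithms are to base two.

A \emph{problem} is a family $\cF$ of nonnegative functions on streams that ignore idle steps. A query names some $f\in\cF$; the family may have just one member. The problem is \emph{monotone} if $f(AB)\ge f(B)$ always holds, and \emph{order-invariant} if permuting a stream changes no value. An \emph{$\alpha$-approximation} of $v$ is a number in $[v,\alpha v]$. Two numbers are \emph{within ratio $\beta$} if each is at most $\beta$ times the other.

\begin{definition}[Additive problem, coreset]
A problem is additive if $f(X)=\sum_{x\in X}f(x)$ for all $f\in\cF$, counting multiplicity. An $\epsilon$-coreset of $X$ is a weighted set of items $Z$ with $|f(Z)-f(X)|\le\epsilon f(X)$ for all $f\in\cF$.
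\end{definition}

For $k$-median there is one function $f(x)=d(x,C)$ for each set $C$ of at most $k$ centers. For $k$-means the distances are squared.

\subsection{The Sliding Window Model}

A sliding window algorithm answers queries about the last $W\ge2$ steps. Its \emph{space} is the number of bits it keeps between steps, and it may perform arbitrary computation within a step. Unless stated otherwise, a randomized algorithm must succeed with probability $2/3$ for each fixed stream, time and query. Our lower bounds hold even if the clock and the random bits are free.

Put $n=2W$ and $\lambda=\lceil\log n\rceil$. For upper bounds it suffices to answer queries about any suffix $[\tau,N]$ of a stream of length at most $n$. Indeed, start such an algorithm every $W$ steps and discard it after $2W$ steps. At most two copies are alive, and the window is a suffix of the input of one of them. Conversely, a sliding window algorithm can answer a query about any suffix of its window, by simulating idle steps until the window begins there.

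A \emph{dyadic interval} of height $h$ consists of the times $a2^h+1,\dots,(a+1)2^h$. The maximal dyadic intervals in $\{1,\dots,N\}$ partition it into at most $\lambda+1$ parts.

\subsection{Smooth Functions and Ladders}

\begin{definition}[Ladder]
Let $\beta\ge1$. A $\beta$-ladder with $L$ rungs is a stream $X_1X_2\cdots X_{L+1}$, together with functions $f_1,\dots,f_L\in\cF$ and streams $Y_1,\dots,Y_L$, such that for each $j\le L$ the values
\[
f_j(X_jX_{j+1}\cdots X_{L+1}Y_j)\qquad\text{and}\qquad f_j(X_{j+1}\cdots X_{L+1}Y_j)
\]
are not within ratio $\beta$. The ladder number $L_\beta(w)$ is the largest $L$ for which there is such a ladder with $|X_j\cdots X_{L+1}Y_j|\le w$ for all $j$.
\end{definition}

A monotone $f$ is $(\epsilon,\epsilon')$-smooth~\cite{BO} if $f(B)\ge(1-\epsilon)f(AB)$ implies $f(BY)\ge(1-\epsilon')f(ABY)$ for all $Y$. For such an $f$, each rung of ratio $1/(1-\epsilon')$ forces a drop by a factor $1-\epsilon$ already with the empty continuation. If the nonzero values lie in $[1,\poly(W)]$, the ladder number is therefore $O(\epsilon^{-1}\log W)$.

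\section{General Functions on Sliding Windows}\label{sec:general}

\subsection{Ladders Force Space}

\begin{lemma}\label{lem:lower}
Every randomized sliding window $\beta$-approximation uses $\Omega(L_\beta(W/2))$ bits.
\end{lemma}
\begin{proof}
Fix a ladder with $L=L_\beta(W/2)$ rungs. In the Index problem, Alice holds $b\in\{0,1\}^L$ and sends one message to Bob, who holds $j$ and must find $b_j$. This takes $\Omega(L)$ bits, even with public coins~\cite{KNR}.

For each $i\le L$, Alice creates a frame of $2|X_i|$ steps. She puts $X_i$ in its second half if $b_i=1$ and in its first half otherwise, leaving the other half idle. She runs the algorithm on these frames followed by $X_{L+1}$, and sends its memory. Bob appends $Y_j$. At most $W$ steps have passed since the midpoint of frame $j$, so he can add idle steps until the window begins at that midpoint. The window then holds $X_{j+1}\cdots X_{L+1}Y_j$, preceded by $X_j$ exactly when $b_j=1$. A $\beta$-approximation of $f_j$ distinguishes the two cases.
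\end{proof}

\subsection{Algorithms for Sliding Windows}

At time $N$, call $t$ and $t'$ \emph{$\beta$-close} if $f([t,N]Y)$ and $f([t',N]Y)$ are within ratio $\beta$ for all $f\in\cF$ and all $Y$ with $|Y|\le n-N$. Times that are $\beta$-close remain so. An increasing sequence of times in which no two consecutive ones are $\beta$-close defines a ladder, so it has at most $L_\beta(n)+1$ terms.

Let $\mathcal A$ be a deterministic insertion-only $\alpha$-approximation. The memory of a copy of $\mathcal A$ determines its answers after every continuation. Say that checkpoints $t,t'$ \emph{match} if the answers of their copies are within ratio $\alpha\beta$ for all $f$ and $Y$ as above. Then matching checkpoints are $\alpha^2\beta$-close, and checkpoints that do not match are not $\beta$-close.

\begin{algorithm}[h]
\textbf{State:} Checkpoints $1=t_1<\dots<t_r$, each with a copy of $\mathcal A$. Initially $r=1$.

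\textbf{At time $N$:}
\begin{algorithmic}[1]
\STATE Feed step $N$ to every copy, and add the checkpoint $N+1$.
\WHILE{some $t_i$ and $t_{i+2}$ match}
\STATE Delete $t_{i+1}$ and its copy, and renumber.
\ENDWHILE
\end{algorithmic}
\textbf{Query $[\tau,N]$:} Use the copy at the last checkpoint that is at most $\tau$.
\caption{Histogram for a monotone problem}\label{alg:hist}
\end{algorithm}

\begin{theorem}\label{thm:hist}
Suppose $\cF$ has a deterministic insertion-only $\alpha$-approximation using $s$ bits on streams of length at most $2W$. Let $\beta\ge1$, $L=L_\beta(2W)$ and $\gamma=\alpha^2\beta$. Then $\cF$ has a deterministic sliding window algorithm with
\begin{enumerate}
\item ratio $\alpha\gamma$ and space $O((L+1)(s+\log W))$, if $\cF$ is monotone;
\item ratio $\alpha\gamma^{2\lambda}$ and space $O((L+1)(s+\log W)\log W)$, in general.
\end{enumerate}
\end{theorem}
\begin{proof}
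For the first part use Algorithm~\ref{alg:hist}. After an update, no two consecutive terms of $t_1,t_3,t_5,\dots$ are $\beta$-close, so $r\le2L+2$. Consecutive checkpoints are either consecutive integers or matched when they became neighbors. Hence, if $t_i<\tau<t_{i+1}$, then
\[
f([\tau,N])\le f([t_i,N])\le\gamma f([t_{i+1},N])\le\gamma f([\tau,N]).
\]
The copy at $t_i$ loses a further factor $\alpha$.

For the second part, keep a list of checkpoints for each maximal dyadic interval. An interval of height zero lists its only time. When two intervals merge, scan their lists from oldest to newest. Keep the first checkpoint, and discard each later one that matches the one most recently kept. At most $L+1$ remain. By induction, each time in an interval of height $h$ is $\gamma^h$-close to the last checkpoint at or before it. Return the answer of that checkpoint's copy, multiplied by $\gamma^\lambda$.
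\end{proof}

\begin{corollary}\label{cor:law}
For any problem $\cF$ the following are equivalent, where $\epsilon\in(0,1)$ and $W$ are arbitrary.
\begin{enumerate}
\item $\cF$ has deterministic sliding window $(1+\epsilon)$-approximations in space $\poly(1/\epsilon,\log W)$.
\item $\cF$ has deterministic insertion-only $(1+\epsilon)$-approximations in space $\poly(1/\epsilon,\log W)$ on streams of length at most $W$, and $L_{1+\epsilon}(W)\le\poly(1/\epsilon,\log W)$.
\end{enumerate}
\end{corollary}
\begin{proof}
A sliding window algorithm is an insertion-only algorithm for its first $W$ steps, so Lemma~\ref{lem:lower} gives one direction. For the other, apply Theorem~\ref{thm:hist} with $\alpha=\beta=1+\epsilon/(14\lambda)$.
\end{proof}

The polynomials may also involve other parameters, such as $k$ or $\log|\Sigma|$. For exact order-invariant problems no insertion-only algorithm is needed.

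\begin{theorem}\label{thm:exact}
An order-invariant problem can be solved exactly and deterministically on sliding windows in $O((L_1(2W)+1)\log(|\Sigma|W))$ bits. Every randomized exact algorithm needs $\Omega(L_1(W/2))$ bits.
\end{theorem}
\begin{proof}
Store arriving items with their times. Let $x$ be a stored item and $B$ the stored items after it. Delete $x$ if $f(xBY)=f(BY)$ for all $f$ and all $Y$ with $|xBY|\le n$. By order-invariance, older stored items may be moved into $Y$. So a deletion changes the value of no suffix, now or later. When no deletion applies, every stored item is a rung of a $1$-ladder. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

A randomized copy of $\mathcal A$ may err on a few continuations, so it cannot be used to test whether checkpoints match. A weaker bound survives.

\begin{lemma}\label{lem:sqrt}
If $\cF$ has a randomized insertion-only $\alpha$-approximation in $s$ bits on streams of length at most $2W$, then it has a sliding window $\alpha\beta^2$-approximation in $\tilde O(\sqrt{W(L_\beta(2W)+1)(s+1)})$ bits. Here $\tilde O$ hides powers of $\log(|\Sigma|W)$.
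\end{lemma}
\begin{proof}
Buffer $b$ steps at a time. When the buffer is full, we can test $\beta$-closeness of its times exactly. Scan them in order, keeping the first and each one that is not $\beta$-close to the last one kept. Start a copy from each of these at most $L_\beta(n)+1$ times, and empty the buffer. Answer from the last checkpoint at or before $\tau$, multiplying by $\beta$, or exactly if $\tau$ is in the buffer. The space is $\tilde O(b+\lfloor n/b\rfloor(L_\beta(n)+1)(s+1))$. Choose $b$ to balance the terms.
\end{proof}

If the stream is divided into $t$ consecutive pieces held by $t$ players, each player can use her piece as the buffer. This gives a one-way protocol with messages of $O(t(L_\beta(n)+1)(s+\log W))$ bits.

\section{Clustering Costs and Coresets on Sliding Windows}\label{sec:additive}

In this section $\cF$ is additive and not identically zero, and $L=L_2(2W)\ge1$. A continuation adds the same amount to both values at a rung, so all $Y_j$ may be taken empty.

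\begin{lemma}\label{lem:scale}
For $0<\eta\le1$ we have $L_{1+\eta}(2W)\le4L/\eta$.
\end{lemma}
\begin{proof}
In a $(1+\eta)$-ladder, $f_j(X_j)>\eta f_j(X_{j+1}X_{j+2}\cdots)$. Select each rung independently with probability $\eta/2$. By Markov's inequality, with probability at least $1/2$ the selected blocks after $X_j$ have total $f_j$-cost less than $f_j(X_j)$. The selected blocks with this property form a $2$-ladder. In expectation they are at least an $\eta/4$ fraction of the rungs.
\end{proof}

\paragraph{Merge and reduce.}
For each maximal dyadic interval we keep a subsequence of its items, with their times and with integer weights that sum to the number of items in the interval. When two intervals merge, we concatenate their sequences and shorten the result. An item of weight $w$ counts as $w$ consecutive copies, so ladder bounds apply to these sequences.

\begin{theorem}\label{thm:sample}
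Let $0<\epsilon,\delta<1/2$. A sliding window algorithm can store
\[
B=O\bigl(L\epsilon^{-2}\log^3W\log(W/\delta)\bigr)
\]
weighted items and estimate any fixed $f\in\cF$ on the window within $1\pm\epsilon$ with probability $1-\delta$. Every sliding window $2$-approximation needs $\Omega(L_2(W/2))$ bits.
\end{theorem}
\begin{proof}
Put $\theta=\epsilon/(4\lambda)$ and $\eta=\theta^2/(2\ln(4n^2/\delta))$. An item of a weighted sequence is \emph{light} if, for every $f\in\cF$, its weighted cost is at most $\eta$ times that of the items after it. The other items give a $(1+\eta)$-ladder, so there are at most $4L/\eta$ of them.

In one \emph{round}, pair up as many light items of equal weight as possible. From each pair keep one item at random and double its weight. Weights are powers of two, so at most $u=4L/\eta+\lambda+1$ items are unpaired. A round takes length $r$ to at most $(r+u)/2$, and two rounds take length $4u$ to less than $2u$. We perform two rounds per merge and store $O(u\lambda)$ items in all.

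Fix $f$, a round and a time $\tau$, and condition on earlier rounds. Let $a_x$ be the weighted cost of item $x$ if its time is at least $\tau$, and zero otherwise. Put $Z=\sum_xa_x$. Every light item has $a_x\le\eta Z$. A pair $x,y$ changes $Z$ by $\pm(a_x-a_y)$, and the squares of these changes sum to at most $\eta Z^2$. By Hoeffding's inequality, $Z$ changes by more than $\theta Z$ with probability at most $2e^{-\theta^2/(2\eta)}$.

There are at most $2n$ rounds and $n$ values of $\tau$. So with probability $1-\delta$, all suffixes are estimated within $(1\pm\theta)^{2\lambda}$, and hence within $1\pm\epsilon$. The lower bound is Lemma~\ref{lem:lower}.
\end{proof}

The sample need not be a coreset, so we cannot optimize over it. It does, however, preserve the cost of the optimal solution, and that is enough to place checkpoints.

\begin{theorem}\label{thm:opt}
Suppose a randomized insertion-only algorithm finds $f\in\cF$ with $f(X)\le\alpha\min_{g\in\cF}g(X)$ on streams $X$ of length at most $2W$. Then $O(B)$ copies of it and $B$ weighted items achieve ratio $\alpha(1+\epsilon)/(1-\epsilon)$ on sliding windows. The failure probability grows by at most $\delta$.
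\end{theorem}
\begin{proof}
Maintain the sample of Theorem~\ref{thm:sample}. Using independent randomness, run one copy from time $1$ and one from just after each stored item. Discard a copy when its item is discarded. Given $\tau$, return the solution $f$ of the last copy that started at a time $t\le\tau$.

No stored item has its time in $\{t,\dots,\tau-1\}$, so the sample gives equal estimates for $[t,N]$ and $[\tau,N]$. Let $f^*$ be optimal for $[\tau,N]$. It does not depend on our random choices, so with probability $1-\delta$ it is estimated well on both suffixes. If the chosen copy also succeeds, then
\[
f([\tau,N])\le f([t,N])\le\alpha f^*([t,N])\le\alpha\,\frac{1+\epsilon}{1-\epsilon}\,f^*([\tau,N]).\qedhere
\]
\end{proof}

For metric $k$-median and $k$-means with nonzero distances in $[1,\Delta]$, we have $L=O(k\log W\log(W\Delta))$. This is essentially the counting argument of~\cite{BLLM}; see Appendix~\ref{app:cluster}.

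\paragraph{Coreset maintenance.}
Algorithm~\ref{alg:hist} applies to randomized coreset constructions, because a correct coreset answers for all continuations at once.

\begin{corollary}
Let $0<\epsilon<1/2$. Suppose an insertion-only algorithm holds an $\epsilon$-coreset at each time with probability $1-\delta/(2W)^2$. Then with probability $1-\delta$, $O(L/\epsilon)$ copies of it provide an $O(\epsilon)$-coreset of the window.
\end{corollary}
\begin{proof}
With probability $1-\delta$ all copies are correct at all times. A coreset $Z$ of $X$ gives the $\alpha$-approximation $(f(Z)+f(Y))/(1-\epsilon)$ of $f(XY)$, where $\alpha=(1+\epsilon)/(1-\epsilon)$. Use these values to test for matches, with $\beta=1+\epsilon$. Now apply the first part of the proof of Theorem~\ref{thm:hist} and Lemma~\ref{lem:scale}.
\end{proof}

Some dependence on $L$ is unavoidable. The costs $f_j(x)=\mathbf 1[x\le j]$ on $\{1,\dots,W\}$ have polylogarithmic insertion-only coresets~\cite{CKLTV}, but every item of the stream $1,2,\dots,W$ is a rung. So the conversion in~\cite{BLLM}, which is proved for particular constructions, cannot extend to all coresets with a bound that depends on their size alone.

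Finally, whenever any summary preserves all solutions, a coreset does nearly as well.

\begin{theorem}\label{thm:coreset}
Let $0<\epsilon<1$ and $\eta=\epsilon/(12\lambda)$. Suppose a randomized algorithm for windows of size $2W$ uses $s\ge1$ bits and, with probability $2/3$, gives $(1+\eta)$-approximations for all $f\in\cF$ simultaneously. Then a deterministic algorithm maintains an $\epsilon$-coreset for windows of size $W$ by storing $O(s\log^2W)$ weighted items.
\end{theorem}
\begin{proof}
Let $Z$ be a weighted sequence of $r$ items with total weight at most $n$. Encode a subset $A$ of its items as a stream: an item of weight $w$ becomes $w$ copies if it is in $A$, and $w$ idle steps otherwise. Run $O(\log n)$ copies of the algorithm and take medians. With probability $1/2$, all answers on all suffixes are correct. Fix coins for which this holds for at least half of the subsets.

The memory contents and the total weight of $A$ form a signature of $s'=O(s\log n)$ bits. If $r\ge10(s'+1)$, then at least $2^{0.9r}$ correctly handled subsets share a signature. A Hamming ball of radius $r/4$ has at most $2^{0.82r}$ elements. So two of these subsets, $A$ and $A'$, satisfy $|A'\setminus A|\ge r/8$. Their costs on every suffix are within ratio $1+\eta$.

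Delete $A'\setminus A$ from $Z$ and double the weights on $A\setminus A'$. This preserves the total weight, and changes the cost of every suffix by a factor $1\pm\eta$. Since $(7/8)^6<1/2$, at most six such steps per merge keep every sequence shorter than $10(s'+1)$. The total error is $(1\pm\eta)^{6\lambda}$, which is within $1\pm\epsilon$.
\end{proof}

\section{Randomized Algorithms on Sliding Windows}\label{sec:random}

We now show that Corollary~\ref{cor:law} has no randomized counterpart.

\begin{theorem}\label{thm:sep}
There is $c>0$ such that the following holds for every large $W$. Over an alphabet of size $W^{O(1)}$ there is a function $f$ with values in $[1,W]$, depending only on the set of items and nondecreasing in that set, such that:
\begin{enumerate}
\item for all $\epsilon\in(0,1)$, $f$ has a randomized insertion-only $(1+\epsilon)$-approximation in $\epsilon^{-2}\polylog W$ bits;
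\item for all $\epsilon\in(0,1)$ and all $w$, $L_{1+\epsilon}(w)\le\epsilon^{-2}\polylog W$;
\item every randomized sliding window algorithm for $f$ with ratio less than $W$ uses at least $W^c$ bits.
\end{enumerate}
\end{theorem}

\subsection{The Function}

Let $m$ be a large power of two. Let $\F$ be the field of size $m^8$, and let $\K$ be its extension of degree $8$. Identify $[m]=\{1,\dots,m\}$ with a subset of $\F$. The $r=|\F|-1$ nonzero elements of $\F$ are called \emph{positions}. A polynomial $P$ over $\F$ is \emph{admissible} if its degree is at most $m^5$ and $P(0)\in[m]$.

Split $\K$ into equal parts $\K_1,\dots,\K_m$. A point $(x,y)\in\K^2$ has \emph{label} $j$ if $x\in\K_j$. Fix a nonzero $\F$-linear map $\phi:\K\to\F$. The \emph{symbol} of the line $y=ax+b$ is $\phi(a)$, and vertical lines have symbol $0$.

\begin{lemma}\label{lem:proof}
There are an encoding $\Pi(P)$ of admissible polynomials by binary strings of a common length $\poly(m)$, and a nonadaptive verifier $V$, with the following properties. Given a position $i$ and a string $R$ of $\polylog m$ random bits, $V$ reads $q=\polylog m$ bits and either rejects or returns a pair in $[m]\times\F$. On $\Pi(P)$ it always returns $(P(0),P(i))$. For every string $\Pi$ there is an admissible $P$ such that, for every $i$, the probability that $V$ returns a pair other than $(P(0),P(i))$ on $\Pi$ is at most $1/(3m)$.
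\end{lemma}
\begin{proof}
Combine a locally decodable code with a proof of proximity. Details are in Appendix~\ref{app:proof}.
\end{proof}

There are two kinds of items. A \emph{data item} places a point of $\K^2$ at a position. A \emph{proof item} places a bit in one cell of the string read by $V$. In a set $S$ of items, a cell may hold no bit, one bit or both bits. Let $\fl_i(S)$ be the affine span of the points at position $i$. It is empty, a point, a line or the plane. Let $\low_i(S)$ be the smallest label of those points, or $\infty$ if there are none.

\begin{definition}[Test]
The test $(i,R)$ \emph{fires} on $S$ if at least one of the following holds.
\begin{enumerate}
\item A cell read by $V$ on $(i,R)$ holds both bits.
\item $\fl_i(S)$ is the plane.
\item Every cell read holds exactly one bit, $V$ returns a pair $(h,z)$, and either $\low_i(S)\le h$ or $\fl_i(S)$ is a line whose symbol is not $z$.
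\end{enumerate}
Let $\pi(S)$ be the probability that a uniformly random test fires, and let $f(S)=W^{\pi(S)}$.
\end{definition}

Adding items preserves the first two conditions. It can destroy the third only by creating one of the first two. Thus $f$ is nondecreasing. The \emph{view} of test $(i,R)$ consists of $\fl_i$ and the contents of the cells it reads. The view and $\low_i$ determine whether the test fires. Each of them, on a union of two sets, is determined by its values on the two sets.

\subsection{Ladders Are Short}

\begin{lemma}\label{lem:short}
Let $0<\theta\le1$. Suppose $S_0\subseteq\dots\subseteq S_L$ and $Y_1,\dots,Y_L$ satisfy $\pi(S_t\cup Y_t)-\pi(S_{t-1}\cup Y_t)>\theta$ for all $t$. Then $L=O(q/\theta+1/\theta^2)$.
\end{lemma}
\begin{proof}
Along the chain, the view of a test changes at most $2q+3$ times, and $\low_i$ changes at most $m$ times. Hence $L\theta\le2q+3+m$, which proves the lemma if $\theta<1/m$. Assume $\theta\ge1/m$.

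Call $t$ \emph{quiet} if at most a $\theta/3$ fraction of the tests have different views on $S_{t-1}$ and $S_t$. All but $3(2q+3)/\theta$ indices are quiet. For each position $i$, at most one line occurs as a value of $\fl_i$ along the chain. Let $\zeta_i$ be its symbol, if it exists.

Fix a quiet $t$. Take a string that agrees with $S_t\cup Y_t$ in all cells holding exactly one bit, and let $P_t$ be the polynomial that Lemma~\ref{lem:proof} assigns to it. Consider the tests that fire on $S_t\cup Y_t$ but not on $S_{t-1}\cup Y_t$. Remove those whose view changes at step $t$, and those on which $V$ returns a wrong pair. At least a $\theta/3$ fraction of all tests remain.

A remaining test $(i,R)$ can start to fire only because $\low_i$ drops. Therefore
\begin{equation}\label{eq:cross}
\low_i(S_t)\le P_t(0)<\low_i(S_{t-1}).
\end{equation}
Position $i$ has gained a point without changing its span, so $\fl_i(S_{t-1})$ is a line or the plane. Since the test does not fire on $S_{t-1}\cup Y_t$, it is a line, $Y_t$ does not enlarge it, and
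\begin{equation}\label{eq:agree}
\zeta_i=P_t(i).
\end{equation}
So the set $G_t$ of positions satisfying \eqref{eq:cross} and \eqref{eq:agree} has size at least $\theta r/3$.

Let $t\ne t'$ be quiet. If $P_t=P_{t'}$, then $G_t\cap G_{t'}$ is empty, because $\low_i$ crosses a given threshold only once. Otherwise $|G_t\cap G_{t'}|\le m^5$ by \eqref{eq:agree}. If there were $\lceil6/\theta\rceil\le7m$ quiet indices, their sets would cover at least $2r-(7m)^2m^5/2$ positions. For large $m$ this exceeds $r$. So there are at most $6/\theta$ quiet indices.
\end{proof}

\subsection{The Lower Bound}

For $z\in\F^r$ and $b\in\{0,1\}^m$, define a random stream $D(z,b)$ as follows. For each position $i$, independently choose a uniform nonvertical line $\ell_i$ with symbol $z_i$. Block $j$ has one data item for each position $i$: an independent uniform point of $\ell_i$ with label $j$. The stream consists of frames $1,\dots,m$ of $2r$ steps each. Block $j$ fills the second half of frame $j$ if $b_j=1$, and the first half otherwise. All other steps are idle.

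The next lemma says that a small-space algorithm sees only a few coordinates of $z$. A \emph{randomized decision tree} of depth $d$ is a distribution over procedures that adaptively read at most $d$ coordinates.

\begin{lemma}\label{lem:lift}
Fix a deterministic streaming algorithm with $s\le m$ bits of memory, and fix $b$. There is a randomized decision tree of depth $2m^2$ with outputs in $\{0,1\}^s$ such that, for every $z$, its output is within total variation distance $o(1)$ of the algorithm's memory after $D(z,b)$. The $o(1)$ term depends only on $m$.
\end{lemma}
\begin{proof}
We replace the blocks, one at a time, by uniformly random points outside a small set of positions. Details are in Appendix~\ref{app:lift}.
\end{proof}

A decoder that knows all of $z$ might still extract something unexpected from the output of a shallow tree. To control this we use Bazzi's theorem~\cite{Bazzi}: there is a constant $C$ such that every $C\log^2(T/\delta)$-wise uniform distribution on bits gives every DNF with at most $T$ terms the same acceptance probability as the uniform distribution, up to $\delta$.

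\begin{lemma}\label{lem:entropy}
Suppose a randomized decision tree of depth $2m^2$ outputs a bit $\sigma$ and a string $M\in\{0,1\}^s$, where $s\le m$. Let $H(z)$ be the entropy in bits of $\sigma$ given $M$ on input $z$. For large $m$, the expectation of $H(z)$ under any $m^5$-wise uniform distribution on $\F^r$ is within $0.02$ of its expectation under the uniform distribution.
\end{lemma}
\begin{proof}
For $x,y\ge0$,
\[
(x+y)\ln(x+y)-x\ln x-y\ln y=\int_0^\infty(1-e^{-xt})(1-e^{-yt})\,\frac{dt}{t^2}.
\]
Indeed, both sides vanish at $x=0$, and by Frullani's integral both have derivative $\ln((x+y)/x)$ in $x$. Let $x_v(z)$ and $y_v(z)$ be the probabilities of the outputs $(0,v)$ and $(1,v)$. Then
\[
H(z)\ln2=\sum_v\int_0^\infty p_{v,t}(z)\,\frac{dt}{t^2},\qquad p_{v,t}(z)=(1-e^{-x_v(z)t})(1-e^{-y_v(z)t}).
\]

Run the tree a Poisson number of times, with mean $t$. Then $p_{v,t}(z)$ is the probability that some run outputs $(0,v)$ and some run outputs $(1,v)$. Once the number of runs and their coins are fixed, this event is a DNF in the bits of $z$. Each term fixes at most $4m^2$ coordinates, so there are at most $T=(r|\F|+1)^{4m^2}$ distinct terms.

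Take $\delta=10^{-4}2^{-s}$. Then $C\log^2(T/\delta)=O(m^4\log^2m)$, which is at most $m^5$ for large $m$. Since $|\F|$ is a power of two, the bits of $z$ are $m^5$-wise uniform. So the two expectations of $p_{v,t}$ differ by at most $\delta$.

The range $t\ge0.01$ therefore contributes at most $100\cdot2^s\delta=0.01$ to the difference. On the remaining range, $\sum_vp_{v,t}/t^2\le\sum_vx_vy_v\le1/4$, so it contributes at most $0.0025$. Finally, $0.0125/\ln2<0.02$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Let $m$ be the largest power of two for which $2mr$ plus the length of the encoding is at most $W$. Then $m=W^{\Omega(1)}$, and the alphabet has size $\poly(m)$. Put $\theta=\ln(1+\epsilon)/\ln W$.

For the first claim, sample $O(\theta^{-2})$ tests and maintain the view and $\low_i$ for each. This takes $\polylog m$ bits per test. With probability $2/3$, the fraction $\hat\pi$ of them that fire is within $\theta/2$ of $\pi$. Then $W^{\hat\pi+\theta/2}$ is a $(1+\epsilon)$-approximation. The second claim is Lemma~\ref{lem:short}, applied to the item sets of the suffixes of a ladder.

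For the third claim, suppose an algorithm uses $s\le m/100$ bits. Choose $h\in[m]$ and $b\in\{0,1\}^m$ uniformly. Choose a uniform admissible $P$ with $P(0)=h$, and put $z_i=P(i)$. For each fixed $h$, the vector $z$ is $m^5$-wise uniform. Feed the algorithm $D(z,b)$, then the proof items of $\Pi(P)$, and then idle steps until the window begins at the midpoint of frame $h$.

In this window every cell holds exactly one bit, all points at position $i$ lie on $\ell_i$, and $V$ returns $(h,z_i)$. So a test fires exactly when block $h$ is in the window. The value of $f$ is $W$ if $b_h=1$, and $1$ otherwise. Fix the algorithm's coins so that it determines $b_h$ with probability at least $2/3$ over this distribution. Its guess is a function of $z$ and of its memory after $D(z,b)$, since $z$ determines $P$ and $h$.

Replace that memory by the output $M$ of the tree from Lemma~\ref{lem:lift}. For large $m$, the guess is still wrong with probability at most $0.35$. Let $H_j(z)$ be the entropy of $b_j$ given $M$ on input $z$, where $b$ is uniform. Fano's inequality gives
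\[
\frac1m\sum_{j=1}^m\E\bigl[H_j(z)\bigm|h=j\bigr]\le0.94.
\]
Regard $b$ as part of the tree's coins, and apply Lemma~\ref{lem:entropy} with $\sigma=b_j$. It follows that $\frac1m\sum_j\E H_j(z)\le0.96$ for uniform $z$. But $M$ has only $s$ bits, so for every $z$ we have $\sum_jH_j(z)\ge m-s\ge0.99m$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BFLS} L. Babai, L. Fortnow, L. Levin and M. Szegedy. Checking computations in polylogarithmic time. STOC 1991.
\bibitem{BDMO} B. Babcock, M. Datar, R. Motwani and L. O'Callaghan. Maintaining variance and $k$-medians over data stream windows. PODS 2003.
\bibitem{Bazzi} L. Bazzi. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.}, 2009.
\bibitem{Beck} J. Beck. Roth's estimate of the discrepancy of integer sequences is nearly sharp. \emph{Combinatorica}, 1981.
\bibitem{BJWY} O. Ben-Eliezer, R. Jayaram, D. Woodruff and E. Yogev. A framework for adversarially robust streaming algorithms. \emph{J. ACM}, 2022.
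\bibitem{BGHSV} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 2006.
\bibitem{BS} J. Bentley and J. Saxe. Decomposable searching problems I. \emph{J. Algorithms}, 1980.
\bibitem{BG} J. Brakensiek and V. Guruswami. Redundancy is all you need. STOC 2025.
\bibitem{BDM} V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. FOCS 2020.
\bibitem{BLLM} V. Braverman, H. Lang, K. Levin and M. Monemizadeh. A unified approach for clustering problems on sliding windows. arXiv:1504.05553, 2015.
\bibitem{BO} V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. FOCS 2007.
\bibitem{BOR} V. Braverman, R. Ostrovsky and A. Roytman. Zero-one laws for sliding windows and universal sketches. APPROX/RANDOM 2015.
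\bibitem{CMP} M. Cohen, C. Musco and J. Pachocki. Online row sampling. APPROX/RANDOM 2016.
\bibitem{CKLTV} G. Cormode, Z. Karnin, E. Liberty, J. Thaler and P. Vesel\'y. Relative error streaming quantiles. \emph{J. ACM}, 2023.
\bibitem{DGIM} M. Datar, A. Gionis, P. Indyk and R. Motwani. Maintaining stream statistics over sliding windows. \emph{SIAM J. Comput.}, 2002.
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 2007.
\bibitem{EMMZ} A. Epasto, M. Mahdian, V. Mirrokni and P. Zhong. Improved sliding window algorithms for clustering and coverage via bucketing-based sketches. SODA 2022.
\bibitem{GHKLM} M. Ganardi, D. Hucke, D. K\"onig, M. Lohrey and K. Mamouras. Automata theory on sliding windows. STACS 2018.
\bibitem{GPW} M. G\"o\"os, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
\bibitem{Hodges} W. Hodges. \emph{Model Theory}. Cambridge University Press, 1993.
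\bibitem{JPW} S. Jiang, P. Peng and H. Wang. Streaming Max-Cut in general metrics. arXiv:2510.04435.
\bibitem{KR} R. Krauthgamer and D. Reitblat. Almost-smooth histograms and sliding-window graph algorithms. \emph{Algorithmica}, 2022.
\bibitem{KNR} I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. \emph{Comput. Complexity}, 1999.
\bibitem{NZ} N. Nisan and D. Zuckerman. Randomness is linear in space. \emph{J. Comput. Syst. Sci.}, 1996.
\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Commun. ACM}, 1979.
\bibitem{STV} M. Sudan, L. Trevisan and S. Vadhan. Pseudorandom generators without the XOR lemma. \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{WY} Z. Wei and K. Yi. Tight space bounds for two-dimensional approximate range counting. \emph{ACM Trans. Algorithms}, 2018.
\bibitem{WZZ} D. Woodruff, P. Zhong and S. Zhou. Near-optimal $k$-clustering in the sliding window model. NeurIPS 2023.
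\bibitem{WZ} D. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. FOCS 2021.
\end{thebibliography}

\appendix

\section{The Ladder Number of $k$-Median and $k$-Means}\label{app:cluster}

\begin{lemma}
Let $\Sigma$ be a metric space with nonzero distances in $[1,\Delta]$, and let $p\in\{1,2\}$. The costs $d(\cdot,C)^p$ with $C\subseteq\Sigma$ and $1\le|C|\le k$ satisfy $L_2(n)=O(k\log n\log(n\Delta))$.
\end{lemma}
\begin{proof}
List the suffixes of a ladder in increasing order. Their optimal costs are nondecreasing, and each is zero or lies in $[1,n\Delta^p]$. Split the list into $O(\log(n\Delta))$ runs, in each of which the optimal costs are within ratio $2$. Fix a run, and fix an optimal clustering of its largest suffix, with centers $o_i$ and cost $\opt$.

Consider consecutive suffixes $B$ and $AB$ in the run. Let $A_i$ and $B_i$ be the parts of $A$ and $B$ in cluster $i$. Suppose that $|A_i|\le|B_i|/15$ for all $i$, and that $A$ costs at most $\opt/15$ in the fixed clustering. For $a\in A_i$, average
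\[
d(a,C)^p\le3\bigl(d(a,o_i)^p+d(o_i,b)^p+d(b,C)^p\bigr)
\]
over $b\in B_i$, and then sum over $a$. For $f=d(\cdot,C)^p$ this gives $f(A)\le(2\opt+f(B))/5\le f(B)$, because $\opt\le2f(B)$. So $A$ is not a rung.

Every rung inside the run therefore enlarges some cluster by more than a factor $16/15$, or contributes more than $\opt/15$ to the cost. The first happens $O(k\log n)$ times and the second at most $15$ times.
\end{proof}

\section{Missing Proofs from Randomized Algorithms on Sliding Windows}

\subsection{Proof of Lemma~\ref{lem:proof}}\label{app:proof}

We use two published results.
\begin{enumerate}
\item \emph{Locally decodable codes}~\cite{BFLS,STV}. For some constant $\rho>0$ there are binary linear codes of polynomial length with a nonadaptive decoder that uses polylogarithmically many queries and random bits. From any word within relative distance $\rho$ of a codeword, it recovers any requested message bit with probability $2/3$. On a codeword it never errs. Reed--Muller codes concatenated with Hadamard codes have these properties.
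\item \emph{Proofs of proximity}~\cite{BGHSV,Dinur}. For constant $\rho>0$ and any Boolean circuit of size $S$, there is a nonadaptive verifier that uses $O(\log S)$ random bits and makes $O(1)$ queries to an input and to a proof of length $\poly(S)$. Every satisfying input has a proof that is always accepted. An input at relative distance more than $\rho$ from all satisfying inputs is rejected with probability at least $1/2$, whatever the proof.
\end{enumerate}

Encode the table of values of $P$ with the code. The encodings of admissible polynomials are recognized by a circuit of size $\poly(m)$, using linear algebra. Let $\Pi(P)$ be the codeword followed by a proof of proximity for this circuit. The verifier $V$ repeats the proximity test $O(\log m)$ times and rejects if any repetition does. It decodes each bit of $P(0)$ and $P(i)$ by a majority of $O(\log m)$ trials. It returns the decoded pair, or rejects if the first entry is outside $[m]$.

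On $\Pi(P)$ the result is always correct. Suppose the first part of a string is farther than $\rho$ from the encoding of every admissible polynomial. Then $V$ rejects with probability at least $1-1/(3m)$, and any admissible $P$ will do. Otherwise the first part is within $\rho$ of the encoding of some admissible $P$, and all decoded bits agree with $P$ with probability at least $1-1/(3m)$. \qed

\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

Fix $z$ and $b$. For the block $j$ under discussion, let $\Omega=\K_j\times\K$ be the set of points with label $j$. Let $\mu$ denote the uniform measure on powers of $\Omega$. Let $\nu_i$ be the uniform distribution on nonvertical lines with symbol $z_i$.

Call a nonempty set $A\subseteq\Omega^J$ \emph{dense} if a uniform $u\in A$ satisfies $\Pr[u_S=a]\le(2/|\Omega|)^{|S|}$ for all $S\subseteq J$ and $a\in\Omega^S$.

\paragraph{Step 1: a dense set says little about the lines.}
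Let $A\subseteq\Omega^J$ be dense. Given nonvertical lines $\ell=(\ell_i)_{i\in J}$, draw each $u_i$ independently and uniformly from $\ell_i\cap\Omega$, and put $\rho_A(\ell)=\Pr[u\in A]/\mu(A)$. We claim that for independent $\ell_i\sim\nu_i$,
\begin{equation}\label{eq:mix}
\E\,|\rho_A(\ell)-1|\le3|\F|^{-2}.
\end{equation}

For $\psi:\Omega\to\mathbb R$, let $(T\psi)(\ell)$ be the average of $\psi$ over $\ell\cap\Omega$. The values of a uniform nonvertical line at two different abscissas are independent and uniform. So if $\psi$ has mean zero, then $T\psi$ has mean zero and is an average of $|\K_j|$ pairwise independent terms. Hence $\|T\psi\|_2^2\le\|\psi\|_2^2/|\K_j|$, where the norms refer to uniform probability measures.

Let $g=\mathbf 1_A/\mu(A)$, and write $g=\sum_{S\subseteq J}g_S$ for its orthogonal decomposition. Here $g_\emptyset=1$, and $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The function $g_S$ is an orthogonal projection of the marginal density of $A$ on $S$. That density has mean $1$ and is at most $2^{|S|}$, so $\|g_S\|_2^2\le2^{|S|}$.

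We have $\rho_A=\sum_ST^{\otimes S}g_S$. Applying the bound on $T$ in each coordinate gives $\|T^{\otimes S}g_S\|_2^2\le(2/|\K_j|)^{|S|}$. Conditioning on the symbols of the lines in $S$ multiplies this second moment by at most $|\F|^{|S|}$. Put $\kappa=(2|\F|/|\K_j|)^{1/2}$, which is at most $\sqrt2\,|\F|^{-3}$. By the Cauchy--Schwarz and triangle inequalities,
\[
\E\,|\rho_A-1|\le\sum_{S\ne\emptyset}\kappa^{|S|}\le(1+\kappa)^r-1\le2\kappa r\le3|\F|^{-2}.
\]

\paragraph{Step 2: partition into dense cells.}
This step follows~\cite{GPW}. Let $A\subseteq\Omega^J$ be nonempty. Choose $U\subseteq J$ of maximum size for which some $a\in\Omega^U$ has $\Pr_{u\in A}[u_U=a]\ge(2/|\Omega|)^{|U|}$. The empty set qualifies, so $U$ exists. The \emph{cell} $\{u\in A:u_U=a\}$ has the form $\{a\}\times A'$, and $A'$ is dense by maximality. We call $U$ the \emph{fixed set} of the cell. Remove the cell from $A$ and repeat.

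A cell has measure at most $|\Omega|^{-|U|}$. So the set from which it was removed had measure at most $2^{-|U|}$. Applying this to the first cell with $|U|>2m$ shows that all such cells together have measure at most $2^{-2m}$.

\paragraph{Step 3: the simulation.}
A \emph{configuration} consists of a memory state $M$, a set $I$ of opened positions, and lines $(\ell_i)$. Initially $I$ is empty and the $\ell_i\sim\nu_i$ are independent. Let $J$ be the complement of $I$. We process block $j$ in one of two ways.

In a \emph{real step}, draw each $u_i$ uniformly from $\ell_i\cap\Omega$, and update $M$ by running the algorithm on frame $j$. Given the old $M$, $I$ and $u_I$, the new memory state is a function of $u_J$ with at most $2^s$ fibers. Partition each fiber by Step 2, breaking ties by a fixed rule. Add to $I$ the fixed set $U$ of the cell that contains $u_J$. The lines do not change. After $m$ real steps, $M$ is the algorithm's memory after $D(z,b)$.

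In an \emph{ideal step}, draw $u_I$ as before, but draw $u_J$ uniformly from $\Omega^J$. Update $M$ and $I$ by the same rule. For $i\in U$, redraw $\ell_i$ from $\nu_i$ conditioned on containing $u_i$. For $i\in J\setminus U$, redraw $\ell_i$ from $\nu_i$.

After any number of ideal steps, conditioned on $(M,I,\ell_I)$, the unopened lines are independent with laws $\nu_i$. Start from such a distribution, condition also on $u_I$, and compare the laws of the pair (cell, $\ell_J$) after one real step and after one ideal step. This pair determines the new configuration.

A line drawn from $\nu_i$ has a uniform intercept, so a uniform point of it with label $j$ is uniform in $\Omega$. Bayes' rule gives
\[
\nu_i(\ell_i)\,\Pr[u_i=a_i\mid\ell_i]=|\Omega|^{-1}\,\nu_i(\ell_i\mid a_i\in\ell_i).
\]
Thus for a cell $\{a\}\times A'$, the factors belonging to $i\in U$ agree in the two laws. The real probability of the pair equals its ideal probability times $\rho_{A'}(\ell_{J\setminus U})$. In the ideal law, given the cell, the lines in $J\setminus U$ are independent with laws $\nu_i$. By \eqref{eq:mix}, the two laws are within total variation distance $3|\F|^{-2}$.

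A real step is a Markov transition on configurations, so it does not increase total variation distance. By induction, $m$ real steps and $m$ ideal steps give distributions within $3m|\F|^{-2}$ of each other.

The ideal process never uses an unopened line, so it need not draw one. It therefore reads $z_i$ only when it opens position $i$, and is a randomized decision tree. Since $u_J$ is uniform, Step 2 shows that a given ideal step opens more than $2m$ positions with probability at most $2^s2^{-2m}\le2^{-m}$. If that is about to happen, stop and output the zero string. The tree now has depth at most $2m^2$, and its total error is at most $3m|\F|^{-2}+m2^{-m}=o(1)$. \qed

\end{document}
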